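# Comparison of two populations under rotation-invariant noise: the minimax power and an adaptive test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two $m\times m$ covariance estimates $P_X^{1/2}W_XP_X^{1/2}$ and $P_Y^{1/2}W_YP_Y^{1/2}$ are observed. The noise matrices $W_X,W_Y$ are independent and rotation invariant, with bounded unknown spectra. The matrices $P_X,P_Y$ are perturbations of the identity of known fixed order, with bounded, detectable and possibly equal spikes. We test $P_X=P_Y$ against $\|P_X-P_Y\|_F^2\ge\delta/\sqrt m$. We construct a test that needs no knowledge of the spectra, has asymptotic level $\alpha$, and has asymptotic power at least $\Phi(\delta/\sigma-z_\alpha)$. We prove that no test does better, in the local minimax sense, when each limiting spectrum has a smooth density with square-root edges on one interval of $(0,\infty)$, an atom at zero being allowed. The constant $\sigma^2$ is a sum of one term per spike, each the value of a least-squares problem. For Marchenko–Pastur spectra with ratios different from one we compute it in closed form. In that case the corrected overlap of the leading eigenvectors is always inefficient, and its efficiency tends to zero at the detection threshold.

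## 1 Introduction

When the number $m$ of variables is comparable to the sample size, the leading eigenvalues and eigenvectors of a sample covariance matrix are inconsistent. Random matrix theory describes their errors (Paul, 2007; Benaych-Georges and Nadakuditi, 2011; Bao et al., 2022). Mariétan and Morgenthaler (2020a,b,c) used this description to compare two populations. They leave the noise spectra unspecified, so that the observations may be dependent. Their tests combine corrected leading eigenvalues with overlaps of leading eigenvectors, and they assess power by simulation. This leaves a basic question: how much power is available in their model, and can it be reached without knowing the dependence?

Other two-sample tests for spiked matrices use eigenvalues and global statistics (Zhang et al., 2020; Lam et al., 2025) or leading eigenvectors (Silin and Fan, 2020; Fan et al., 2024; Xu et al., 2026). Brahma et al. (2026) find the optimal rate, though not the constant, for comparing the principal subspaces of two networks. Sharp results exist for detecting a spike below the threshold (Johnstone and Onatski, 2020) and for linear functionals of eigenvectors at small effective rank (Koltchinskii et al., 2020). They also exist for recovering a spike under invariant noise (Barbier et al., 2023; Dudeja et al., 2024) or from several Gaussian views (Du et al., 2026; Yang et al., 2026). We know of no sharp power bound for comparing two spiked matrices above the threshold, even when the noise law is known.

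This paper gives such a bound, for bounded detectable spikes and regular noise spectra, and a test that attains it without knowing the spectra. The test is valid for all bounded spectra and allows equal spikes, a case excluded in Mariétan and Morgenthaler (2020b). It gains power by using the position of the leading eigenvectors of one sample relative to the whole spectrum of the other.

The likelihood ratio here involves integrals over the unknown spike directions, and we never evaluate them. Instead we rotate these directions by an amount that depends on the data. Each such rotation gives a score that is orthogonal to every test. Our main technical result, Theorem 4.4, shows that these scores account for all the fluctuations that the statistician cannot observe.

Several ingredients are borrowed:

- regression on over-identifying statistics (Hansen, 1982), and tangent spaces (Bickel et al., 1993);
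- conjugate variables (Voiculescu, 1998);
- trace ensembles as noise models, and the spectral preprocessing they lead to (Barbier et al., 2023; Dudeja et al., 2024);
- a differential inequality familiar from Gaussian isoperimetry (Bakry and Ledoux, 1996).

Section 2 builds the test. Section 3 states the theorems and Section 4 the tools. The proofs are in the appendix.

## 2 Statistical test

### 2.1 Hypotheses

**Assumption 2.1.** For $a\in\{X,Y\}$ we observe only
$$S_a=P_a^{1/2}W_aP_a^{1/2},\qquad W_a=O_a\Lambda_aO_a^\top,\qquad P_a=I+U_a(\Theta_a-I)U_a^\top. \tag{2.1}$$
The $O_a$ are independent Haar orthogonal matrices. The matrix $\Lambda_a$ is diagonal and nonnegative, with empirical distribution $\mu_{a,m}$. The $m\times k$ matrix $U_a$ has orthonormal columns, and $\Theta_a$ is symmetric with eigenvalues $\theta_{a,1}\ge\dots\ge\theta_{a,k}>1$. The order $k$ is fixed and known. All other parameters are unknown.

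Random spectra are covered by conditioning. For a compactly supported law $\mu$ on $[0,\infty)$, put
$$T_\mu(z)=\int\frac{x}{z-x}\,d\mu(x),\qquad \vartheta_\mu=1+\frac1{T_\mu},\qquad q_\mu(z)=-\frac{T_\mu(z)(1+T_\mu(z))}{zT_\mu'(z)}.$$
A spike $\theta$ is **detectable** for $\mu$ if $\vartheta_\mu(\rho)=\theta$ for some $\rho$ to the right of the support.

**Assumption 2.2.** The model belongs, for some $\eta>0$, to the class $\mathcal M_\eta$ defined by
$$\|\Lambda_a\|\le1/\eta,\qquad \theta_{a,1}\le1/\eta,\qquad(\theta_{a,k}-1)\,T_{\mu_{a,m}}(\|\Lambda_a\|+\eta)\ge1\qquad(a=X,Y).$$

With $C=U_X^\top U_Y$, the squared distance $d=\|P_X-P_Y\|_F^2$ is
$$d=\operatorname{tr}(\Theta_X-I)^2+\operatorname{tr}(\Theta_Y-I)^2-2\operatorname{tr}\big[(\Theta_X-I)C(\Theta_Y-I)C^\top\big]. \tag{2.2}$$
We test $d=0$ against $\sqrt m\,d\ge\delta$ at level $\alpha\in(0,1)$, and write $z_\alpha=\Phi^{-1}(1-\alpha)$.

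### 2.2 The free model

Let $(\mathcal A,\tau)$ be the real free product of $L^\infty(\mu_X)$ and $L^\infty(\mu_Y)$, with unit $\mathbf 1$. Its generators, again written $W_X,W_Y$, act by left multiplication on $\mathcal F=L^2(\mathcal A,\tau)$. Choose orthonormal $k$-frames $\mathsf U_a$ of $\mathbb R^{2k}$ with $\mathsf U_X^\top\mathsf U_Y=C$. The **free model** is (2.1) on $\mathcal F\otimes\mathbb R^{2k}$, with noise $W_a\otimes I$ and $U_a=\mathbf 1\otimes\mathsf U_a$.

By the Sherman–Morrison formula, the spectral measure $\nu_a$ of $S_a$ in the direction of a spike $\theta$ satisfies
$$\int\frac{d\nu_a(x)}{z-x}=\frac{1+T_{\mu_a}(z)}{z\,\big(1-(\theta-1)T_{\mu_a}(z)\big)}. \tag{2.3}$$
A detectable spike therefore creates an isolated eigenvalue $\rho$, whose eigenvector has squared overlap $q_{\mu_a}(\rho)$ with the spike direction. The rest of this eigenvector lies in the centered part of $L^2(\mu_a)$. The centered parts for $X$ and $Y$ are orthogonal.

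### 2.3 Test statistic

Let $\hat\varrho_a$ be the diagonal matrix of the $k$ largest eigenvalues of $S_a$, and $\hat U_a$ the matrix of their eigenvectors. Let $\hat\mu_a$ be the empirical law of the other eigenvalues. The corrected spikes and overlaps are
$$\hat\Theta_a=\vartheta_{\hat\mu_a}(\hat\varrho_a),\qquad\hat C=q_{\hat\mu_X}(\hat\varrho_X)^{-1/2}\,\hat U_X^\top\hat U_Y\,q_{\hat\mu_Y}(\hat\varrho_Y)^{-1/2}.$$
These are the ingredients used by Mariétan and Morgenthaler. Inserting them in (2.2) gives a first estimator $\hat d_0$.

For a real noncommutative polynomial $p$, put
$$M_p=\operatorname{tr}\hat U_X^\top p(S_X,S_Y)\hat U_X.$$
Let $F_p(\Theta_X,\Theta_Y,C;\mu_X,\mu_Y)$ be the value of $M_p$ in the free model. It is a polynomial in $C$ (Section A.1), so it is defined for every $C$. Put
$$D_p=M_p-F_p(\hat\Theta_X,\hat\Theta_Y,\hat C;\hat\mu_X,\hat\mu_Y).$$
In the free model, with $\mu_a$ in place of $\hat\mu_a$, we have exactly $\hat d_0=d$ and $D_p=0$. Subtracting $D_p$ from $\hat d_0$ thus causes no bias at the order that matters, and it can reduce the variance.

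Let $\mathrm{Var}_\xi(p)$ be the asymptotic null variance of $\sqrt m(\hat d_0-D_p)$ at $\xi=(\theta_1,\dots,\theta_k;\mu_X,\mu_Y)$. It is given by (3.1) below. Let $\mathcal P_L$ be the polynomials of degree at most $L$ whose coefficient vector has norm at most $L$, and put
$$\sigma_L^2(\xi)=\min_{p\in\mathcal P_L}\mathrm{Var}_\xi(p).$$

**Definition 2.1.** Let $\hat\xi$ consist of the spikes $\max(\hat\theta_{X,i},\hat\theta_{Y,i})$ and the laws $\hat\mu_X,\hat\mu_Y$. Let $\hat p$ be the least-norm minimizer of $\mathrm{Var}_{\hat\xi}$ on $\mathcal P_L$. The test $\varphi_m^{(L)}$ rejects when
$$\sqrt m\,(\hat d_0-D_{\hat p})>z_\alpha\,\sigma_L(\hat\xi)+1/L.$$
It does not reject if one of these quantities is undefined.

### 2.4 Comparison with existing tests

A test that uses only the eigenvalues of $S_X$ and of $S_Y$ cannot see a rotation of $P_Y$. The natural competitor is the one-sided test based on $\hat d_0$. The table gives its limiting performance, computed from Theorem 3.4, for $k=1$, white noise and $m/n_X=m/n_Y=2$. Here $\alpha=0.05$, and $\delta$ is chosen so that the minimax power is $0.90$.

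| $\theta$ | 2.5 | 3 | 4 | 7 | 50 |
|---|---|---|---|---|---|
| Efficiency of $\hat d_0$ | 0.004 | 0.22 | 0.60 | 0.89 | 0.998 |
| Power of $\hat d_0$ | 0.07 | 0.40 | 0.73 | 0.87 | 0.90 |

## 3 Theorems

### 3.1 Notation and definition

A point $\xi$ is **admissible** if each $\theta_i$ is detectable for both $\mu_X$ and $\mu_Y$. Its neighbourhood $\mathcal N_\varepsilon$ consists of the models of $\mathcal M_\eta$ for which $|\theta_{X,i}-\theta_i|\le\varepsilon$ and $\mu_{a,m}$ is within Lévy distance $\varepsilon$ of $\mu_a$.

Let $\mathcal H\subset\mathcal F$ be the space of symmetric elements of trace zero, with inner product $(\zeta|\zeta')=2\tau(\zeta\zeta')$ and the corresponding norm.

For a spike $\theta$ and a unit vector $u\in\mathcal F$ near $\mathbf 1$, the **model of order one** is (2.1) on $\mathcal F$ with $P_X=P_Y=I+(\theta-1)uu^\top$. Each of our statistics $H$, computed with $\hat\mu_a=\mu_a$, becomes a smooth function of $u$. Its **gradient** $\nabla H\in\mathcal H$ is defined by requiring that the derivative of $H$ at $\mathbf 1$ in the direction $\zeta\in\mathcal H$ be $(\nabla H|\zeta)$. For example, $\nabla\langle u,wu\rangle=w-\tau(w)$ for symmetric $w\in\mathcal A$. A subscript indicates the value of $\theta$. We define
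$$\mathrm{Var}_\xi(p)=\sum_{i=1}^k\|\nabla\hat d_0-\nabla D_p\|_{\theta_i}^2,\qquad v(\theta)=\inf_p\|\nabla\hat d_0-\nabla D_p\|^2_\theta. \tag{3.1}$$

**Definition 3.1.** A probability law $\mu$ is **regular** if
$$\mu=(1-\gamma)\delta_0+\gamma\,h(x)\sqrt{(x_+-x)(x-x_-)}\,1_{[x_-,x_+]}(x)\,dx,$$
where $0<\gamma\le1$, $0<x_-<x_+$, and $h$ is $C^\infty$ and positive on $[x_-,x_+]$.

Marchenko–Pastur laws with ratio different from one are regular. Square-root edges are also typical for dependent Gaussian data (Silverstein and Choi, 1995).

### 3.2 Invariant Variance Theorem

**Theorem 3.1.** At every admissible $\xi$, whether or not the spikes are distinct,
$$\sigma_L^2(\xi)\ \downarrow\ \sigma^2:=\sum_{i=1}^kv(\theta_i)\qquad(L\to\infty).$$

### 3.3 Adaptive Test Theorem

**Theorem 3.2.** There is a sequence $L_m\to\infty$, depending only on $k$ and $\alpha$, such that $\varphi_m^*=\varphi_m^{(L_m)}$ has the following properties for every $\eta>0$.

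1. $\displaystyle\limsup_m\ \sup_{\mathcal M_\eta,\ d=0}\mathrm E\varphi_m^*\le\alpha$.
2. For every admissible $\xi$ and every $\delta>0$, with $\delta/0=\infty$,
$$\lim_{\varepsilon\to0}\ \liminf_m\ \inf_{\mathcal N_\varepsilon,\ \sqrt m\,d\ge\delta}\mathrm E\varphi_m^*\ \ge\ \Phi(\delta/\sigma-z_\alpha).$$

### 3.4 Minimax Theorem

**Theorem 3.3.** Let $\xi$ be admissible with $\mu_X,\mu_Y$ regular, and let $\eta$ be small enough. Then $\sigma>0$. For all $\varepsilon,\delta>0$, every sequence of tests with $\limsup_m\sup_{\mathcal N_\varepsilon,\,d=0}\mathrm E\varphi_m\le\alpha$ satisfies
$$\boxed{\ \limsup_m\ \inf_{\mathcal N_\varepsilon,\ \sqrt m\,d\ge\delta}\mathrm E\varphi_m\ \le\ \Phi(\delta/\sigma-z_\alpha).\ }$$

Hence $\Phi(\delta/\sigma-z_\alpha)$ is the local minimax power. One test attains it for all $\delta$ and all admissible $\xi$ with regular spectra. The proof uses a single noise law, which may be revealed to the statistician.

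### 3.5 White Noise Theorem

**Theorem 3.4.** Let $\mu_a$ be Marchenko–Pastur with mean one and ratio $c_a\ne1$, and let $(\theta-1)^2>\max(c_X,c_Y)$. Put $c=c_Xc_Y/(c_X+c_Y)$, $y=c/(\theta-1)^2$ and $y_a=c_a/(\theta-1)^2$. Then
$$v(\theta)=\frac{8\theta^2(c_X+c_Y)^2}{(1-y)^2},$$
whereas
$$\|\nabla\hat d_0\|^2=8\theta^2\left[\sum_a\frac{c_a^2(1+y_a)}{(1-y_a)^3}+\frac{2c_Xc_Y}{(1-y_X)(1-y_Y)}\right].$$

Since $y<y_a$, the second quantity is always larger. It diverges at the detection threshold, while $v$ stays bounded. For $c_X=c_Y$ the efficiency of $\hat d_0$ is $(1-y_X)^3/(1-y_X/2)^2$.

## 4 Tools for the proofs

### 4.1 Expansion of the statistics

For $k=1$ put $H_0=1-\hat C^2$, $H_X=\hat\theta_X$ and $H_Y=\hat\theta_Y$.

**Lemma 4.1.** Let $H$ be $\hat d_0$, $D_p$ or, for $k=1$, one of the $H_j$. Let $H^\circ$ be the quantity it estimates, which is $0$ for $D_p$.

1. Along every sequence in $\mathcal M_\eta$, $\sqrt m(H-H^\circ)=O_p(1)$.
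2. If also $d\to0$ and the spikes and spectra converge to $\xi$, these variables are jointly asymptotically centered normal, with covariances $\sum_i(\nabla H|\nabla H')_{\theta_i}$.

These covariances are continuous in $\xi$, as long as the isolated eigenvalues stay bounded and away from the supports.

### 4.2 Scores

From now on the spectra are regular. Section A.4 constructs $\Xi_a\in C_c^\infty(\mathbb R)$ with $\int\Xi_a\,d\mu_a=0$. It equals $1+2\operatorname{Re}T_{\mu_a}(x+i0)$ on $[x_-,x_+]$ and $-\gamma$ at $0$, where $x_\pm$ and $\gamma$ are those of $\mu_a$. Put $\lambda=\theta^{1/2}-\theta^{-1/2}$ and $\omega=1-1/\theta$, and let
$$\Upsilon(x)=\lambda\int\frac{\Xi_Y(x)-\Xi_Y(y)}{x-y}\,(\theta^{1/2}x-\theta^{-1/2}y)\,d\mu_Y(y).$$
In the model of order one, $p$ stands for $p(S_X,S_Y)$, and $\psi(p)=\langle u,pu\rangle$. Define
$$s_0=\tfrac12(\lambda^2\Xi_Y^2-\Upsilon)(W_Y),\qquad s_a=\frac{\Xi_a(W_a)}{2\theta},$$
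$$J_p=\psi(p)-\lambda\sum_a\big\langle(I-uu^\top)\Xi_a(W_a)u,\ pu\big\rangle.$$

**Lemma 4.2.** Let $\xi$ and $\eta$ be as in Theorem 3.3. Fix $t_{0,i}\ge0$ and $t_{X,i},t_{Y,i}\in\mathbb R$. There are priors $\pi_{m,r}$, $r\ge0$, with the following properties.

1. Under $\pi_{m,0}$, $d=0$. Under $\pi_{m,r}$, the model is in $\mathcal N_\varepsilon$ with probability tending to one, and $\sqrt m\,d\to2r\sum_it_{0,i}(\theta_i-1)^2$ in probability.
2. Let $\beta_m(r)$ be the average power of a test under $\pi_{m,r}$, and suppose $\limsup\beta_m(0)\le\alpha$. Then, for all polynomials $p_1,\dots,p_k$,
$$\limsup_m\beta_m(r)\le\Phi(r\tilde\sigma-z_\alpha),\qquad\tilde\sigma^2=\sum_i\Big\|\sum_{j\in\{0,X,Y\}}t_{j,i}s_j+\nabla J_{p_i}\Big\|^2_{\theta_i}.$$

**Lemma 4.3.** In the model of order one, at $u=\mathbf 1$ and for all polynomials $p,f$:

- (a) $J_p=\tau(p(W_X,W_Y))$;
- (b) $(\nabla J_p|\nabla\psi(f))=\psi(p^\top f)+\psi(fp)-2\psi(p)\psi(f)$;
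- (c) $(s_j|\nabla H_l)=1_{j=l}$ and $(s_j|\nabla D_p)=0$, for $j,l\in\{0,X,Y\}$.

### 4.3 Characterization of the observable fluctuations

Let $\mathcal O$ be the closure of $\{\nabla M_p\}$ in $\mathcal H$, and $\mathcal G$ the closure of $\{\nabla J_p\}$.

**Theorem 4.4.** If $\mu_X,\mu_Y$ are regular and $\theta$ is detectable for both, then $\mathcal H$ is the orthogonal sum $\mathcal O\oplus\mathcal G$. Moreover, $\nabla H_j\in\mathcal O$ for each $j$.

## 5 Conclusion

For bounded detectable spikes and regular spectra, we have found the minimax power in the model of Mariétan and Morgenthaler. It is attained without knowledge of the noise spectra, and equal spikes cause no difficulty.

The results have the following limits:

- Rotation invariance is assumed, and the tests see only $S_X$ and $S_Y$. They do not use, for instance, the time order of the observations.
- The order $k$ is known, and diverging spikes are not treated.
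- The lower bound requires regular spectra, although the test does not.
- We give no rate for $L_m$, and a closed form for $\sigma$ only for white noise.

## Appendix: Proofs

### A.1 Proof of Lemma 4.1

It suffices to argue along subsequences on which $\mu_{a,m}$, $\|\Lambda_a\|$, $\Theta_a$ and $C$ converge. Put $U=(U_X,U_Y)$ and $\Gamma=U^\top U$. For a product $w$ of bounded functions of $W_X$ and $W_Y$, put $\Psi(w)=U^\top wU$ and $\tau_m(w)=m^{-1}\operatorname{tr}w$. We use two standard facts.

**(F1)** The trace $\tau_m(w)$ is within $O_p(1/m)$ of its value in the free product of $\mu_{X,m}$ and $\mu_{Y,m}$. The bias is $O(1/m)$ by Weingarten calculus (Collins and Śniady, 2006). The variance is $O(m^{-2})$ by concentration (Anderson et al., 2010, §4.4).

**(F2)** By invariance, we may rotate $U$ by an independent Haar matrix. Given $W_X,W_Y$, the matrices $\sqrt m(\Psi(w)-\tau_m(w)\Gamma)$ are then centered, have bounded moments, and are jointly asymptotically normal. The diagonal entries belonging to orthogonal columns are asymptotically independent. For centered symmetric $w,w'$, each has limiting covariance $(w|w')$. To see this, write the frame as an orthonormalized Gaussian matrix.

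By Cauchy's formula, these bounds are uniform for resolvents on contours away from the spectra.

Let $R=(z-W_a)^{-1}$ and $B=I-\Theta_a^{-1}$. Woodbury's identity gives
$$(z-S_a)^{-1}=P_a^{-1/2}\Big[R+RU_a\big((zB)^{-1}-U_a^\top RU_a\big)^{-1}U_a^\top R\Big]P_a^{-1/2}. \tag{A.1}$$
If $U_a^\top RU_a$ is replaced by its mean, the inner matrix is singular, to the right of $\|\Lambda_a\|$, exactly at the $k$ points $\rho$. These lie beyond $\|\Lambda_a\|+\eta$. By Rouché's theorem, a fixed contour around them contains exactly $k$ eigenvalues of $S_a$, with probability tending to one. By interlacing, these are the largest. Interlacing also shows that $\hat\mu_a$ is supported in $[0,\|\Lambda_a\|]$, and is within $O(1/m)$ of $\mu_{a,m}$ in Kolmogorov distance.

Integrating (A.1) along the contour gives the projection $\Pi_a$ on the leading eigenvectors. Replace $\hat U_a$ by the frame $\Pi_aU_a(U_a^\top\Pi_aU_a)^{-1/2}$. This only changes the bases in which $\hat\Theta_a$ and $\hat C$ are written, so it does not change $H$. Now expand $P_a^{\pm1/2}=I+U_a(\Theta_a^{\pm1/2}-I)U_a^\top$. Then $H$ is a smooth function of the $\Theta_a$, of smooth linear statistics of the $\hat\mu_a$, and of finitely many $\Psi(w)$, regarded as continuous functions of the contour variables. No gap between the spikes is involved.

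The same formulas hold in the free model, where $\Psi(w)=\tau(w)\Gamma$. There the matrix inverted in (A.1) does not involve $C$, so $F_p$ is a polynomial in $C$.

By (F1), substituting $\tau_m(w)\Gamma$ for $\Psi(w)$ turns $H$ into $H^\circ+O_p(1/m)$. By (F2) and Taylor's formula, $H-H^\circ$ is a linear form in the $\Psi(w)-\tau_m(w)\Gamma$, up to $O_p(1/m)$. This proves part 1.

If $d\to0$, choose the bases so that $U_X-U_Y\to0$ and both $\Theta_a$ tend to $\operatorname{diag}(\theta_i)$. The linear form converges to the one at $U_X=U_Y$. At that point the formula for $H$ is unchanged when a column changes sign, so its derivative involves only the diagonal entries of the $\Psi(w)$. When all $\Psi(w)$ are diagonal, the formula is a sum of $k$ formulas of order one. Thus (F2) gives part 2.

Finally, the gradients are contour integrals of words in $W_X$, $W_Y$ and their resolvents, with coefficients continuous in $\xi$. This gives the continuity. ∎

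### A.2 Proof of Theorem 3.1

The sets $\mathcal P_L$ increase and exhaust the polynomials. So $\sigma_L^2$ decreases to $\inf_p\mathrm{Var}_\xi(p)$, which is at least $\sum_iv(\theta_i)$.

Let $g$ be a polynomial in one variable. In order one, $D_{g(S_X)p}=g(\hat\varrho_X)D_p$, and $D_p=0$ at $u=\mathbf 1$. Hence $\nabla D_{g(S_X)p}=g(\rho)\nabla D_p$, where $\vartheta_{\mu_X}(\rho)=\theta$.

Distinct spikes have distinct $\rho$. Take a nearly optimal polynomial for each distinct spike, and combine these with Lagrange interpolation polynomials in $S_X$. This gives the reverse inequality. ∎

### A.3 Proof of Theorem 3.2

Fix $L$ and a sequence in $\mathcal M_\eta$. Let $\sigma_{L,m}$ be $\sigma_L$ evaluated at the spikes $\max(\theta_{X,i},\theta_{Y,i})$ and the laws $\mu_{a,m}$. These spikes are detectable for both laws with margin $\eta$. So $\sigma_{L,m}$ is bounded, and $\sigma_L(\hat\xi)-\sigma_{L,m}\to0$ in probability.

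If $\sqrt m\,d\to\infty$, part 1 of Lemma 4.1 gives $\mathrm E\varphi^{(L)}_m\to1$.

Suppose instead that $\sqrt m\,d\to\delta'<\infty$ and that the parameters converge to $\xi$. Let $p^*$ minimize $\mathrm{Var}_\xi$ on $\mathcal P_L$. Since $\mathcal P_L$ is convex,
$$\sum_i\|\nabla D_{\hat p-p^*}\|_{\theta_i}^2\le\mathrm{Var}_\xi(\hat p)-\mathrm{Var}_\xi(p^*)\to0.$$
The bounded coefficient vector of $\hat p-p^*$ therefore approaches the kernel of the limiting covariance matrix of the $D$'s. Hence $\sqrt m\,D_{\hat p-p^*}\to0$ in probability, and
$$\sqrt m(\hat d_0-D_{\hat p})\Rightarrow\mathbf N(\delta',\sigma_L^2(\xi)).$$

By taking subsequences, we obtain numbers $e_{m,L}$, tending to $0$ as $m\to\infty$, such that throughout $\mathcal M_{1/L}$
$$\mathrm E\varphi_m^{(L)}\le\alpha+e_{m,L}\quad\text{if }d=0,$$
$$\mathrm E\varphi_m^{(L)}\ge\Phi\Big(\frac{\sqrt m\,d-1/L}{\sigma_{L,m}}-z_\alpha\Big)-e_{m,L}\quad\text{if }\sqrt m\,d\ge2/L.$$
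The term $1/L$ in the test takes care of the case $\sigma_L=0$. Choose $L_m\to\infty$ so slowly that $e_{m,L_m}\to0$. Part 1 follows.

For part 2, take any sequence in $\mathcal N_{\varepsilon_m}$ with $\varepsilon_m\to0$ and $\sqrt m\,d\ge\delta$. For each fixed $L$, we eventually have $\sigma_{L_m,m}\le\sigma_{L,m}$. Along a subsequence where $d$ is bounded below, the power thus tends to one. Along a subsequence where $d\to0$, we have $\sigma_{L,m}\to\sigma_L(\xi)$, so $\limsup\sigma_{L_m,m}\le\sigma$ by Theorem 3.1. ∎

### A.4 Proof of Lemma 4.2

**Step 1: the noise.** We drop the index $a$. Extend $h$ smoothly and positively to a slightly larger interval $\mathcal I\subset(0,\infty)$. Let $\tilde\mu$ be the normalized continuous part of $\mu$. Define a smooth potential on $\mathcal I$ by
$$V'(x)=\pi h(x)(2x-x_--x_+)-2\int_{x_-}^{x_+}\frac{h(x)-h(y)}{x-y}\sqrt{(x_+-y)(y-x_-)}\,dy.$$
The function $V'(x)-2\,\mathrm{p.v.}\!\int(x-y)^{-1}d\tilde\mu(y)$ vanishes on $[x_-,x_+]$. To the right and left of this interval it equals $\pm2\pi h(x)\sqrt{(x-x_-)(x-x_+)}$. So $\tilde\mu$ is the equilibrium measure of $V$, and the effective potential is strictly larger off its support.

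Put $n=\lfloor\gamma m\rfloor$. Consider on $\mathcal I^n$ the density proportional to $\prod_{i<j}|x_i-x_j|\prod_ie^{-nV(x_i)/2}$. Its empirical measure converges to $\tilde\mu$. The probability that some point lies outside a given neighbourhood of $[x_-,x_+]$ is exponentially small (Anderson et al., 2010, §2.6; Borot and Guionnet, 2013, Proposition 2.1).

Let $\chi$ be a smooth cutoff, supported inside $\mathcal I$ and equal to one near $[x_-,x_+]$. Take $W=ZZ^\top$, where the $m\times n$ matrix $Z$ has density proportional to
$$\det\chi(Z^\top Z)\,\exp\Big(-\tfrac12\operatorname{tr}\big[nV(Z^\top Z)+(m-n-1)\log Z^\top Z\big]\Big).$$
Then $W$ is rotation invariant, and its nonzero eigenvalues have the density above, multiplied by the cutoff. The first two derivatives of $\det\chi$ are polynomially bounded in $m$. Terms containing them therefore have exponentially small $L^1$ norm, and we omit them below.

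Let $\ell$ be the density of $\mathbf X=P^{1/2}Z$, so that $S=\mathbf X\mathbf X^\top$. Replacing $P^{1/2}$ by $P^{1/2}e^{\epsilon B}$ gives
$$\partial_\epsilon\log\ell=m\operatorname{tr}\big(B\,\Xi_m(W)\big). \tag{A.2}$$
Here $m\Xi_m(x)=nxV'(x)+m-2n-1$ on $\mathcal I$, and $\Xi_m(0)=-n/m$. Extend these functions so that $\Xi_m\to\Xi$ in $C_c^\infty(\mathbb R)$. The limit has the properties listed in Section 4.2, since $\int xV'd\tilde\mu=1$. A rotation of $P$ with antisymmetric generator $A$ corresponds to $B=P^{-1/2}AP^{1/2}$.

**Step 2: the priors.** Let $\Theta_a=\operatorname{diag}(\theta_i+rt_{a,i}/\sqrt m)$. On $O(m)$, let $\partial_{il}$ be the derivative along right multiplication by $\exp\epsilon(e_le_i^\top-e_ie_l^\top)$. Let $g_r$ be the diffusion started at $I$ with generator
$$\mathcal L=\frac1{2m^{3/2}}\sum_{i\le k}t_{0,i}\sum_{l>k}\partial_{il}^2.$$
Let $G$ be an independent Haar matrix. Take for $U_X$ the first $k$ columns of $G$, and for $U_Y$ those of $Gg_r$. The noise matrices are those of Step 1, drawn independently.

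The entry $C_{ji}$ has drift $-t_{0,i}(m-k)C_{ji}/(2m^{3/2})$ and quadratic variation $O(m^{-3/2})$. Hence
$$C_{ji}=1_{i=j}\Big(1-\frac{rt_{0,i}}{2\sqrt m}\Big)+O_p(m^{-3/4}).$$
With (2.2) and Step 1, this proves part 1, provided $\mathcal I$ is close enough to $[x_-,x_+]$.

**Step 3: the scores.** For every bounded function $\varphi$ of the data,
$$\frac d{dr}\mathrm E\varphi=\mathrm E[\varphi\Delta],\qquad\Delta=\frac{\mathcal L\ell_Y}{\ell_Y}+\sum_a\partial_r\log\ell_a. \tag{A.3}$$
By (A.2), the *spike score*, which is the coefficient of $t_{a,i}$ in $\Delta$, is
$$\frac{\sqrt m}{2\theta_{a,i}}\,u_{a,i}^\top\Xi_{a,m}(W_a)u_{a,i}.$$

For the coefficient of $t_{0,i}$, work with the sample $Y$ in the basis given by the columns of $Gg_r$. Then $\partial_{il}\log\ell=m\lambda\,e_l^\top\Xi_m(W)e_i$. Also $\partial_{il}W=-(BW+WB^\top)$, with $B=\theta^{1/2}e_le_i^\top-\theta^{-1/2}e_ie_l^\top$.

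Differentiate $\Xi_m(W)$ by the Daleckii–Krein formula, apply $e_l^\top(\cdot)e_i$, and sum over $l$. The two terms of $\partial_{il}W$ with $e_l$ on the left produce a trace. Together they contribute $-m\lambda^{-1}e_i^\top\Upsilon_m(W)e_i+O(1)$, where $\Upsilon_m$ is $\Upsilon$ computed from $\Xi_m$ and the empirical spectrum. The other two terms contribute $O(1)$. So the *angle score* is
$$\frac{\sqrt m}2\Big[\lambda^2\|(I-U_YU_Y^\top)\Xi_m(W_Y)u_{Y,i}\|^2-u_{Y,i}^\top\Upsilon_m(W_Y)u_{Y,i}\Big]+O(m^{-1/2}).$$

Now hold the data and $g_r$ fixed. Move $G$ along the vector field $AG$, where $A=puu^\top-uu^\top p^\top$, with $p=p_i(S_X,S_Y)$ and $u=u_{X,i}$. This field has divergence $\operatorname{tr}p-m\,u^\top pu$ for Haar measure. Define the *rotation score*
$$\mathcal R_i=\sqrt m\Big[\tau_m(p)-u^\top pu+\sum_a\operatorname{tr}\big(\Xi_{a,m}(W_a)P_a^{-1/2}AP_a^{1/2}\big)\Big].$$
Integration by parts in $G$ gives, for every function $f$ of the data and the frames that is smooth in $G$,
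$$\mathrm E[\mathcal R_if]=-m^{-1/2}\,\mathrm E[\partial_Af]. \tag{A.4}$$
In particular, $\mathrm E[\mathcal R_i\varphi]=0$ for every test $\varphi$. For $k=1$ and $P_X=P_Y$, the bracket in $\mathcal R_i$ equals $\tau_m(p)-J_p$, with $\Xi_m$ in place of $\Xi$.

**Step 4: the limit law.** Each of the three kinds of score has the form $\mathcal S=\sqrt mF+O(m^{-1/2})$. Here $F$ is a polynomial in entries of the $\Psi(w)$ and in normalized traces. Let $\bar F$ be its value at $\Psi(w)=\tau_m(w)\Gamma$. By (F2), $\mathrm E[F\mid W_X,W_Y,g_r]=\bar F+O(1/m)$.

We claim that $\mathrm E\bar F^2=O(m^{-2})$. Each score satisfies an identity $\mathrm E[\mathcal S\bar F]=\mathrm E[\mathcal D\bar F]$, where $\mathcal D$ is a vector field:

- for a rotation score, this is (A.4);
- for a spike score, it is (A.2), read as a change of variables in $Z$;
- for an angle score, it is one integration by parts in the Haar matrix $Gg_r$, and $\bar F$ depends only on $W_Y$.

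In each case, $\mathcal D$ fixes $\Gamma$ and moves $W_a$ with a velocity of bounded rank and norm $O(m^{-1/2})$. So it moves normalized traces, and hence $\bar F$, with velocity $O(m^{-3/2})$. This gives
$$\mathrm E\bar F^2\le O(m^{-1})\,\mathrm E|\bar F|+O(m^{-2}),$$
which proves the claim.

Thus $\mathcal S=\sqrt m(F-\bar F)+o(1)$ in $L^1$, and $\sqrt m(F-\bar F)$ has bounded moments, uniformly for bounded $r$. Apply (F2) and the sign argument of Section A.1. The scores are asymptotically centered normal, jointly with the statistics of Lemma 4.1. Their linear terms involve only the $i$th column, and are $s_a$, $s_0$ and $-\nabla J_{p_i}$ respectively. Hence, for each $r$,
$$\mathcal S^*=\Delta-\sum_i\mathcal R_i\ \Rightarrow\ N\sim\mathbf N(0,\tilde\sigma^2),$$
and $\mathcal S^*$ is uniformly integrable.

**Step 5: the differential inequality.** By (A.3) and (A.4), for every real $y$,
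$$\beta_m'=\mathrm E[\varphi_m\mathcal S^*]\le\mathrm E(\mathcal S^*-y)_++y\beta_m.$$
The $\beta_m$ are equi-Lipschitz on bounded intervals. Any limit point $\beta$ therefore satisfies, almost everywhere,
$$\beta'\le\inf_y\big[\mathrm E(N-y)_++y\beta\big]=\tilde\sigma\,\Phi'(\Phi^{-1}(\beta)).$$
Since $\beta(0)\le\alpha$, comparison with the solution $\Phi(r\tilde\sigma-z_\alpha)$ of the corresponding equation proves part 2. ∎

### A.5 Proof of Lemma 4.3

Use the construction above with $k=1$.

(a) At $r=0$, the quantity $\bar F$ for the rotation score converges to $\tau(p(W_X,W_Y))-J_p$. By Step 4 this limit is zero.

(b) Apply (A.4) at $r=0$ to the function $\sqrt m\,\psi(f)$. Since $Au=pu-\psi(p)u$, the right side converges to minus the right side of (b).

On the left, split $\psi(f)$ into its value at $\Psi=\tau_m\Gamma$ and a fluctuation. The first part contributes $O(1/m)$, by (A.4) and the velocity bound of Step 4. The second contributes $-(\nabla J_p|\nabla\psi(f))$ in the limit.

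(c) Take $t_j=1$ and the other coefficients zero. Let $H$ be $H_l$ or $D_p$. Its target moves by $rb/\sqrt m+o_p(m^{-1/2})$, where $b=1_{j=l}$ for $H_l$ and $b=0$ for $D_p$.

Apply (A.3) to $\varphi=\arctan(\sqrt m(H-H^\circ|_{r=0}))$, integrate over $r\in[0,1]$, and let $m\to\infty$. With $N\sim\mathbf N(0,\|\nabla H\|^2)$, Gaussian integration by parts gives
$$b\int_0^1\mathrm E\arctan'(N+rb)\,dr=(s_j|\nabla H)\int_0^1\mathrm E\arctan'(N+rb)\,dr.$$
The integral is positive, so $(s_j|\nabla H)=b$. ∎

### A.6 Proof of Theorem 4.4

A dot denotes the derivative at $u=\mathbf 1$ in a direction $\zeta\in\mathcal H$.

**Step 1: an algebra.** To each polynomial, attach the value and the derivative at $\mathbf 1$ of the map $u\mapsto p(S_X,S_Y)$. Let $\mathfrak A$ be the completion for the norm $\|p\|+\sup_{\|\zeta\|\le1}\|\dot p\|$.

If $K\in\mathfrak A$ is symmetric and $f$ is smooth, then $f(K)\in\mathfrak A$. Indeed, the Fourier representation of $f(K)$ bounds its norm in $\mathfrak A$ by a multiple of $\|f\|_{C^2}$, and polynomials are dense in $C^2$ on an interval. In particular, the rank-one spectral projections $\Pi_X,\Pi_Y$ belong to $\mathfrak A$.

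The values and gradients of $\psi(p)$, of $J_p$ and of $M_p=\psi(\Pi_Xp\Pi_X)/\psi(\Pi_X)$ are continuous in $p\in\mathfrak A$. So Lemma 4.3(b) extends to $\mathfrak A$, and $\nabla M_p\in\mathcal O$, $\nabla J_p\in\mathcal G$ for all $p\in\mathfrak A$.

If $\Pi\in\mathfrak A$ is a rank-one spectral projection with $M_\Pi\ne0$, then
$$\operatorname{Tr}\Pi p=M_{\Pi p\Pi}/M_\Pi,\qquad\text{so}\qquad\nabla\operatorname{Tr}\Pi p\in\mathcal O. \tag{A.5}$$
Taking $\Pi=\Pi_X$ and $\Pi=\Pi_Y$ shows that $\nabla H_j\in\mathcal O$.

At $u=\mathbf 1$ we have $\Pi_Xp'\Pi_X=M_{p'}\Pi_X$. Lemma 4.3(b), applied to $f=\Pi_Xp'\Pi_X$ and to $f=\Pi_X$, then shows that $(\nabla J_p|\nabla M_{p'})=0$. Thus $\mathcal G\perp\mathcal O$.

**Step 2: a pooled operator.** Let $\mu_u$ be the spectral measure of $W_a$ at $u$. For smooth $f$,
$$P^{-1/2}f(W_a)u=\sqrt\theta\,f_u(S_a)u,\qquad f_u(x)=f(x)-\omega\int\frac{xf(x)-yf(y)}{x-y}\,d\mu_u(y).$$
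For $f=(z-x)^{-1}$ this is the Sherman–Morrison formula. The general case follows by $C^1$ approximation.

Take $f=\Xi_a$, and put $f_{a,u}=1-(\theta-1)\big[\Xi_{a,u}-\psi(\Xi_{a,u}(S_a))\big]$. Then
$$J_p=\psi(K_up),\qquad K_u=f_{X,u}(S_X)+f_{Y,u}(S_Y)-I.$$
Let $f_a=f_{a,\mathbf 1}$ and $K=f_X(S_X)+f_Y(S_Y)-I\in\mathfrak A$. Differentiating,
$$\dot J_p=\dot\psi(Kp)+\psi(\kappa p),\qquad\kappa=\dot f_X(S_X)+\dot f_Y(S_Y)\in\mathfrak A, \tag{A.6}$$
where $\dot f_a$ is the derivative of the function $f_{a,u}$ with respect to $u$.

For $p\in\mathfrak A$, write $\tau(p)$ for the value of $\psi(Kp)$ at $\mathbf 1$. By Lemma 4.3(a) and continuity, this is a positive trace, with $\tau(g(S_a))=\int g\,d\mu_a$. In particular $\tau(\Pi_X)=0$. By Cauchy–Schwarz, $\tau(p\Pi_X)=0$ for all $p$.

**Step 3: the kernel of $K$.** All operators in this step are evaluated at $u=\mathbf 1$. The vector $(f_Y(S_Y)-I)\mathbf 1=-\lambda\Xi_Y(W_Y)$ is orthogonal to $g(S_X)\mathbf 1\in L^2(\mu_X)$. Hence $\psi(Kg(S_X))=\int g\,d\mu_X$ reads
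$$f_X\,d\nu_X=d\mu_X.$$

The function $T_{\mu_X}$ is continuous up to the real axis. It is non-real on $(x_-,x_+)$ and negative on $[0,x_-]$. By detectability, it exceeds $1/(\theta-1)$ at $x_+$. By (2.3), $\nu_X$ therefore consists of an atom of mass $q_X\in(0,1)$ at $\rho$ and a measure of bounded density with respect to $\mu_X$. Consequently
$$f_X(\rho)=0,\qquad f_X\ge c_0>0\ \text{ on }\operatorname{supp}\mu_X,\qquad\int f_X^{-1}d\mu_X=1-q_X.$$
The same holds for $Y$.

Let $E_X$ be the projection on the closed span of the reduced words that begin with a letter from $Y$. Define $E_Y$ symmetrically. Then $E_X+E_Y+\mathbf 1\mathbf 1^\top=I$, and
$$\mathcal F=L^2(\mu_X)\oplus\big(L^2(\mu_X)\otimes\operatorname{ran}E_X\big).$$
On the first summand, $E_X=0$ and $\mathbf 1$ is cyclic for $S_X$, so $f_X(S_X)\ge c_0(I-\Pi_X)$. On the second, $S_X=W_X$ acts on the first factor, and $E_X$ averages over that factor. There Cauchy–Schwarz gives $E_X\le(1-q_X)f_X(W_X)$.

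So $f_a(S_a)-E_a\ge c_1(I-\Pi_a)$ for some $c_1>0$. Adding these two inequalities,
$$K+\mathbf 1\mathbf 1^\top\ge c_1(2I-\Pi_X-\Pi_Y)\ge c_1\big(1-\sqrt{q_Xq_Y}\big)I.$$
Near zero, the spectrum of $K$ thus consists of at most one simple eigenvalue.

By Step 1, there are commuting symmetric elements $\Pi,K^+\in\mathfrak A$ with $KK^+=I-\Pi$, where $\Pi$ is the spectral projection of $K$ for a small neighbourhood of zero. At $\mathbf 1$ it projects on $\ker K$. We have
$$\psi(\Pi\Pi_X)=\psi(\Pi_X)-\tau(K^+\Pi_X)=q_X>0.$$
Hence $\Pi$ has rank one, $M_\Pi>0$, and $q:=\psi(\Pi)>0$.

Moreover, $\tau(\Pi p)=\psi(K\Pi p)=0$ for all $p$. Inserting $I=\Pi+KK^+$ gives, at $\mathbf 1$,
$$\psi(p\Pi)=\psi(\Pi p\Pi)=\psi(\Pi p)\qquad(p\in\mathfrak A). \tag{A.7}$$

**Step 4: completeness.** Let $\zeta$ be orthogonal to $\mathcal O$ and to $\mathcal G$. We show that $\zeta=0$. For every $p\in\mathfrak A$,
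$$p=\Pi p\Pi+\tfrac12KK^+p(I+\Pi)+\tfrac12(I+\Pi)pK^+K. \tag{A.8}$$

By (A.5), $\operatorname{Tr}\Pi p$ has derivative zero along $\zeta$. Since $\Pi p\Pi=(\operatorname{Tr}\Pi p)\Pi$, we get $\dot\psi(\Pi p\Pi)=(\dot q/q)\,\psi(\Pi p\Pi)$.

By (A.6), $\dot\psi(Kp')=-\psi(\kappa p')$ for every $p'$. Transposing, $\dot\psi(p'K)=-\psi(p'\kappa)$.

Insert these three relations in (A.8), and use (A.7) to move $\Pi$ to the other side where needed. The result is
$$\dot\psi(p)=\psi(p_0^\top p)+\psi(p\,p_0),\qquad p_0=\frac{\dot q}{2q}\Pi-\frac12K^+\kappa\,(I+\Pi)\in\mathfrak A.$$
Taking $p=I$ shows that $\psi(p_0)=0$. By Lemma 4.3(b), $\zeta-\nabla J_{p_0}$ is then orthogonal to every $\nabla\psi(p)$.

These gradients are dense in $\mathcal H$. Indeed, for a nonempty word $w$, $\psi(w)$ equals $\theta\langle u,w(W_X,W_Y)u\rangle$ plus a polynomial in the moments of shorter words. So $\zeta=\nabla J_{p_0}\in\mathcal G$, and therefore $\zeta=0$. ∎

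### A.7 Proof of Theorem 3.3

Fix $\theta$. Let $\zeta^*$ be the component of $\nabla\hat d_0$ orthogonal to all the $\nabla D_p$, so that $\|\zeta^*\|^2=v(\theta)$. By (2.2), $\nabla\hat d_0=2(\theta-1)^2\nabla H_0$. Lemma 4.3(c) gives $(\zeta^*|s_0)=2(\theta-1)^2$, so $v(\theta)>0$.

Put $t_j=(\zeta^*|\nabla H_j)$. In particular,
$$t_0=\frac{v(\theta)}{2(\theta-1)^2}>0.$$
By Lemma 4.3(c), $\zeta^*-\sum_jt_js_j$ is orthogonal to all the $\nabla D_p$ and all the $\nabla H_l$. Since $M_p-D_p$ is a smooth function of $(H_0,H_X,H_Y)$, this vector is orthogonal to $\mathcal O$. By Theorem 4.4,
$$\zeta^*\in\sum_jt_js_j+\mathcal G. \tag{A.9}$$

Apply Lemma 4.2 with these coefficients at each $\theta_i$. Then $\sqrt m\,d\to r\sigma^2$. By (A.9), the polynomials $p_i$ can be chosen so that $\tilde\sigma$ is arbitrarily close to $\sigma$. Hence $\limsup\beta_m(r)\le\Phi(r\sigma-z_\alpha)$.

For $r>\delta/\sigma^2$, the prior $\pi_{m,r}$ is asymptotically carried by the alternatives in the theorem. The infimum of the power over these is thus at most $\beta_m(r)+o(1)$. Let $r\downarrow\delta/\sigma^2$. ∎

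### A.8 Proof of Theorem 3.4

**Reduction to three statistics.** Let $\mathcal E=\mathcal G+\operatorname{span}(s_X,s_Y)$. The vector $\zeta^*$ lies in $\mathcal O$ and is orthogonal to $s_X$ and $s_Y$. So it is orthogonal to $\mathcal E$, and (A.9) shows that $\zeta^*$ is $t_0$ times the component of $s_0$ orthogonal to $\mathcal E$. Taking norms,
$$v(\theta)=\frac{4(\theta-1)^4}{\operatorname{dist}(s_0,\mathcal E)^2}. \tag{A.10}$$

For Marchenko–Pastur laws we may take $\Xi_a(x)=(x-1)/c_a$ on a large interval. Let $S=\frac c{c_X}S_X+\frac c{c_Y}S_Y$ be the pooled matrix. Its noise is Marchenko–Pastur with ratio $c$. Then
$$K_u=I-\frac\omega c\big(S-\psi(S)\big),\qquad K=\frac\omega c(\rho-S),\qquad\rho=\theta+\frac c\omega.$$
So $\Pi$ projects on the leading eigenvector $\hat u$ of $S$. Also $q=(1-y)/(1+c/(\theta-1))$, whence
$$\omega^2q\rho=\frac{(\theta-1)^2(1-y)}\theta.$$

Each $s_a$ is a multiple of $\nabla\psi(S_a)$. Hence $\nabla\psi(Kp)\in\mathcal E$ for all $p$, and in particular $\nabla\psi(\Pi)\in\mathcal E$. By (A.8),
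$$\nabla\psi(p)\equiv q\,\nabla(\hat u^\top p\hat u)\pmod{\mathcal E}.$$
Since $\Upsilon$ is affine,
$$s_0\equiv\frac{\omega^2}{2c_Y^2}\nabla\psi(S_Y^2)\equiv\frac{\omega^2q}{2c_Y^2}\nabla\|S_Y\hat u\|^2\pmod{\mathcal E}.$$
The two gradients $\nabla(\hat u^\top S_a\hat u)$ lie in $\mathcal E\cap\mathcal O$. We see below that they are linearly independent, so they span $\mathcal E$ modulo $\mathcal G$. It remains to regress $\|S_Y\hat u\|^2$ on the two statistics $\hat u^\top S_a\hat u$.

**The regression.** The inner products of these gradients are the asymptotic null covariances for two Gaussian samples with $m/n_a\to c_a$. Indeed, Section A.1 applies to the pooled Wishart matrix, whose norm tends to $(1+\sqrt c)^2<\rho$, and normalized traces fluctuate by $O_p(1/m)$.

Let $\mathbf X$ be the pooled $m\times n$ data matrix, with $n=n_X+n_Y$. Let $e$ be its leading right singular vector, and $\hat\rho$ the largest eigenvalue of $S$. Write the projection of $e$ on the coordinates of the sample $Y$ as $be+\sqrt{b(1-b)}\,e'$, where $e'$ is a unit vector orthogonal to $e$. Put $Q=\|\mathbf Xe'\|^2/n$. Then
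$$\hat u^\top S_Y\hat u=\frac n{n_Y}b\hat\rho,\qquad\hat u^\top S_X\hat u=\frac n{n_X}(1-b)\hat\rho,$$
$$\|S_Y\hat u\|^2=\frac{n^2}{n_Y^2}\big(b^2\hat\rho^2+b(1-b)\hat\rho\,Q\big).$$

The right singular basis is Haar and independent of $S$. So $b$ is $\mathrm{Beta}(n_Y/2,n_X/2)$ and independent of $\hat\rho$. Both have fluctuations of exact order $m^{-1/2}$, which gives the linear independence used above.

Given $S$ and $b$, the variable $Q$ is distributed as $\sum_{j\ge2}\hat\lambda_jw_j^2$. Here the $\hat\lambda_j$ are the eigenvalues of $\mathbf X^\top\mathbf X/n$, and $w$ is uniform on the unit sphere of $\mathbb R^{n-1}$. The conditional mean of $Q$ is $m/n+O_p(1/m)$, and $m$ times its conditional variance tends to $2c^2$.

The residual variance of the regression is therefore $2c^2(\rho\,c_Y/c_X)^2$. Hence
$$\operatorname{dist}(s_0,\mathcal E)^2=\frac{(\omega^2q\rho)^2}{2(c_X+c_Y)^2},$$
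and (A.10) gives the formula for $v(\theta)$. The calculation also shows that $\zeta^*$ is a multiple of $\nabla Q$. The statistic $Q$ compares the regressions of the two samples on the pooled principal component scores, in the spirit of Breitung and Eickmeier (2011). Its exact conditional law is of the type used by Läuter (1996).

**The variance of $\hat d_0$.** Write the leading eigenvector of $S_a$ as $\sqrt{q_{a,u}}\,u+\sqrt{1-q_{a,u}}\,e_a$, where $e_a$ is a unit vector orthogonal to $u$. Let $\hat q_a=q_{\mu_a}(\hat\varrho_a)$. In finite dimension, $\langle e_X,e_Y\rangle$ is independent of the ratios $q_{a,u}/\hat q_a$ and has variance $1/(m-1)$. Since $(1-q_a)/q_a=\theta y_a/(1-y_a)$,
$$\|\nabla H_0\|^2=\sum_a\|\nabla\log(q_{a,u}/\hat q_a)\|^2+\frac{4\theta^2y_Xy_Y}{(1-y_X)(1-y_Y)}.$$

By (2.3), $q_{a,u}=q_{\mu_u}(\hat\varrho_a)$. Use $T=T_{\mu_a}(z)$ as a coordinate, so that $z=(1+T)(1+c_aT)/T$. Put $\phi(T)=T_{\mu_u}(z)-T$. To first order,
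$$\log\frac{q_{a,u}}{\hat q_a}=\frac{1+2T}{T(1+T)}\,\phi(T)-\phi'(T)\qquad\text{at }T=\frac1{\theta-1}.$$
Partial fractions give
$$(\nabla\phi(T_1)|\nabla\phi(T_2))=2\Big[\frac{z_1T_1-z_2T_2}{z_2-z_1}-T_1T_2\Big]=2(1+T_1)(1+T_2)\sum_{j\ge1}(c_aT_1T_2)^j.$$
It follows that
$$\|\nabla\log(q_{a,u}/\hat q_a)\|^2=2\theta^2\sum_{j\ge1}(j-1)^2y_a^j=\frac{2\theta^2y_a^2(1+y_a)}{(1-y_a)^3}.$$
Multiplying $\|\nabla H_0\|^2$ by $4(\theta-1)^4$ completes the proof. ∎
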